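# DICTIONARIES WITH EXACT MULTICHANNEL SEMIDEFINITE FORMULATIONS WITHOUT AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify the compact dictionaries whose covariance cones can be described, for every number of channels, by linear matrix inequalities without auxiliary variables. Up to a linear compression that loses no covariance information, they are forests of Vandermonde segments, glued according to a simple rule. The classification extends to cones generated by compact subsets of a sphere. It therefore determines, among convex bodies whose extreme points lie on an ellipsoid, those for which the smallest matrix convex set is a free spectrahedron. The inequalities are constructed by Gaussian quadrature. The converse uses only semialgebraicity and a property of faces that spectrahedra share with hyperbolicity cones. The result is illustrated with multiband frequency priors and nonuniform arrays.

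*Index Terms*— Atomic decomposition, semidefinite optimization, matrix moment problems, free spectrahedra, array processing.

## 1. INTRODUCTION

Gridless methods for sparse reconstruction are based on the problem

$$\begin{array}{ll}\text{minimize}& f(\sum_{k=1}^r a_kx_k^H)+\sum_{k=1}^r\|x_k\|_2\\ \text{subject to}& a_k\in\mathcal D,\quad k=1,\dots,r,\end{array}\tag{1}$$

where $f$ is convex and the dictionary $\mathcal D$ is a compact set of unit vectors in $\mathbf C^n$. They replace it with

$$\begin{array}{ll}\text{minimize}& f(Y)+(\operatorname{tr}X+\operatorname{tr}Z)/2\\ \text{subject to}& \begin{bmatrix}X&Y\\Y^H&Z\end{bmatrix}\succeq0,\quad X\in\mathcal K,\end{array}\tag{2}$$

where $\mathcal K$ is defined by linear matrix inequalities (LMIs) in $X$. Chao and Vandenberghe [1] construct such a cone for the null vectors of a matrix pencil $\lambda G-F$, with $\lambda$ on a segment of a line or circle. The main example is

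$$\mathcal D=\{n^{-1/2}(1,e^{j\omega},\dots,e^{j(n-1)\omega})\mid\omega\in\Omega\},\tag{3}$$

with $\Omega$ an interval.

The formulation of (3) remains exact when the entries of $X$ are replaced by $m\times m$ blocks, as one sees by applying [1] to $F\otimes I$ and $G\otimes I$. It then represents the *$m$-channel dictionary*, with atoms $a\otimes u$, where $a\in\mathcal D$ and $u$ is any unit vector in $\mathbf C^m$. This property is needed for vector sensors. In dual form, it is the reason that the generalized Kalman–Yakubovich–Popov lemma [2] applies to multivariable systems. It is natural to ask which other dictionaries have it.

The question has been studied in several forms. The block Toeplitz case is a separability theorem in quantum information [3]. The authors of [4] ask when the smallest operator system over a convex cone is defined by an LMI. They prove that this holds for the cone over a disk, and that it holds for a polyhedral cone only if the cone is simplicial. Matrix polynomials that are nonnegative on sets with gaps are studied in [5], and the union of an interval and a point is treated in [6]. For the dictionary of all unit vectors, even auxiliary variables do not give an exact formulation in general [7]. The real spectrahedral cones generated by matrices of rank one are studied in [8] and classified in [9]. That classification concerns one channel and allows only equalities besides $X\succeq0$, so it does not cover segments.

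In this paper we answer the question for arbitrary compact dictionaries and arbitrary LMIs in $X$. Section 2 defines the dictionaries that occur, states the classification, and constructs the LMIs. Section 3 proves that there are no others. Examples are given in section 4, and section 5 discusses the limits of the result.

## 2. SEMIDEFINITE OPTIMIZATION FORMULATION

### 2.1. Dictionary

Let $\mathcal K$ be a closed convex cone of positive semidefinite matrices. Problems (1) and (2) have the same optimal value for all convex $f$ (including indicator functions) and all sizes of $Y$ if and only if

$$\mathcal K=\operatorname{cone}\{aa^H\mid a\in\mathcal D\}.$$

Sufficiency follows from the argument in [1, §2.2]. For necessity, first fix $Y\in\mathcal K$. Taking $X=Z=Y$ shows that $Y=\sum_ka_kx_k^H$ with $\sum_k\|x_k\|_2\le\operatorname{tr}Y=\sum_kx_k^Ha_k$. Hence each $x_k$ is a nonnegative multiple of $a_k$. Next fix $Y=aa^H$ with $a\in\mathcal D$. An optimal pair satisfies $\operatorname{tr}X+\operatorname{tr}Z=2$ and $(a^HXa)(a^HZa)\ge1$, which forces $X=aa^H$.

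We therefore study the cones themselves. The matrices $aa^H$ have unit trace and unit Frobenius norm, and this is all we will need. Call a nonempty compact set $E$ *spherical* if, in suitable linear coordinates, its elements are of the form $c=(1,x)$ with $x\in\mathbf R^d$ and $\|x\|_2=1$. Denote its span by $V$ and the first coordinate by $\tau$, and define

$$K_m(E)=\operatorname{cone}\{c\otimes uu^H\mid c\in E,\ u\in\mathbf C^m\}\subseteq V\otimes\mathbf H^m.$$

(Here $\mathbf H^m$ is the space of Hermitian $m\times m$ matrices.) These cones are closed. If $E=\{aa^H\mid a\in\mathcal D\}$, then $K_m(E)$ is the cone of the $m$-channel dictionary.

A *forest* is a set $\mathcal F$ of nonzero real vectors built from the empty set by finitely many steps of two kinds. Each step adds coordinates and pads the existing vectors with zeros.

- *Root.* Add one coordinate and the corresponding unit vector.
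- *Segment.* Choose $p\in\mathcal F$, an integer $e\ge1$, and a closed interval $J\subseteq\mathbf R$ with nonempty interior. Add $e$ coordinates and the vectors
$$a(t)=(t^ep,\ 1,t,\dots,t^{e-1}),\qquad t\in J.\tag{4}$$

Up to scaling, $p$ is the point $t=\infty$ of the curve (4). If $J=\mathbf R$, we attach a full circle at $p$. If $J$ is a half-line, we attach an arc by one endpoint. If $J$ is bounded, we attach an arc whose continuation passes through $p$.

A root together with its descendants is a *tree*. The tree is *full* if $J=\mathbf R$ in every step. After a Cayley transform, the dictionary (3) for an interval $\Omega$ is a tree with one segment.

### 2.2. Main result

A closed convex cone $K$ has the *extension property* if every linear function that is nonnegative on a face of $K$ agrees on that face with a linear function that is nonnegative on $K$. Such cones are also called nice, or facially dual complete. The property passes to faces. It holds for spectrahedral cones [10] and for hyperbolicity cones [11].

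**Theorem 2.1** *For a spherical set $E$ the following are equivalent.*

*(a) There is a linear map $\mathcal A:V\to\mathbf H^N$ such that, for all $m$,*
$$K_m(E)=\{X\in V\otimes\mathbf H^m\mid(\mathcal A\otimes\mathrm{id})(X)\succeq0\}.$$

*(b) For every $m$, the cone $K_m(E)$ is a spectrahedron.*

*(c) $E$ is semialgebraic and every $K_m(E)$ has the extension property.*

*(d) There are a forest $\mathcal F$ and a linear bijection $L:\operatorname{span}\{aa^T\mid a\in\mathcal F\}\to V$ that maps the rays through the matrices $aa^T$ onto the rays through the points of $E$.*

*If $E=\{aa^H\mid a\in\mathcal D\}$ and these conditions hold, one can take $L(X)=TXT^H$ for a complex matrix $T$. In that case $\mathcal D=T\mathcal F$ up to scaling of the atoms.*

In (b), the LMIs for different $m$ may be unrelated and of any size. By (c), allowing hyperbolicity cones in place of spectrahedra gives no further dictionaries.

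Clearly (a) implies (b). Also (b) implies (c), because $E$ is the set of normalized generators of the extreme rays of $K_1(E)$. We now prove that (d) implies (a). The construction combines matrix Gaussian quadrature with a gluing of rank-one elements similar to the intertwining in [8].

*Proof that (d) implies (a).* We may take $L$ to be the identity, and use induction on the number of steps. A root adds an independent $1\times1$ block to $\mathcal A$.

Consider a segment, and let $\mathcal A_0$ describe the old forest. The elements of $V\otimes\mathbf H^m$ are the matrices

$$X=\begin{bmatrix}X_0&p\otimes b^H\\ p^T\otimes b&H\end{bmatrix},\qquad H=[M_{i+k}]_{i,k=0}^{e-1},\qquad b=\begin{bmatrix}M_e\\ \vdots\\ M_{2e-1}\end{bmatrix},$$

with $X_0$ in the old space and $M_0,\dots,M_{2e-1}\in\mathbf H^m$ arbitrary. Define $H'=[M_{i+k+1}]_{i,k=0}^{e-1}$, factor $\mathcal A_0(pp^T)=CC^H$, and let $\alpha<\beta$ be the endpoints of $J$. We claim that the new cone is defined by

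$$\begin{bmatrix}(\mathcal A_0\otimes\mathrm{id})(X_0)&C\otimes b^H\\ C^H\otimes b&I\otimes H\end{bmatrix}\succeq0,\qquad \alpha H\preceq H'\preceq\beta H,\tag{5}$$

where an inequality for an infinite endpoint is omitted.

The old generators satisfy (5). For a new generator we have $M_i=t^iuu^H$ and $X_0=t^{2e}pp^T\otimes uu^H$. Then $H'=tH$, and the first matrix in (5) equals $BB^H$, where $B$ has block rows $t^eC\otimes u$ and $I\otimes(1,t,\dots,t^{e-1})^T\otimes u$. So the new generators also satisfy (5).

Conversely, suppose $X$ satisfies (5). By adding a small sum of new generators and using closedness, we may assume that $H\succ0$. Define $M_{2e}=b^HH^{-1}b$. Then $[M_{i+k}]_{i,k=0}^e=UU^H$ for a matrix $U$ with $em$ columns.

Let $U_0$ contain the first $e$ block rows of $U$, and $U_1$ the last $e$. We have $H=U_0U_0^H$ and $H'=U_1U_0^H$. Therefore $U_0^{-1}U_1$ is Hermitian, with eigenvalues $t_k\in J$. After a unitary transformation of the columns of $U$, this matrix is diagonal, and

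$$M_i=\sum_kt_k^iu_ku_k^H,\qquad i=0,\dots,2e.$$

Subtracting $\sum_ka(t_k)a(t_k)^T\otimes u_ku_k^H$ from $X$ leaves only the block $X_0-pp^T\otimes M_{2e}$. A Schur complement in (5) shows that this block is in the old cone. □

Two consequences of the construction are used later. Each segment increases $\dim V$ by $2e$. For a full tree we can take $C=p$ in every step, so (5) is simply $X\succeq0$. Hence every matrix of rank one in the span of a full tree is a multiple of some $aa^T$ with $a$ in the tree.

## 3. THE CONVERSE

Throughout this section $E$ satisfies (c). Polynomials are polynomials in $x$ with complex coefficients, and a bar conjugates the coefficients. Polynomials of degree at most one are called *linear*, since they are linear functions of $c=(1,x)$.

### 3.1. Splitting linear functions

The extension property enters only through the next lemma.

**Lemma 3.1** *Let $W$, $W'$, $B$ be polynomial matrices with linear $(1,1)$ entries. Assume that $W$ and $W'$ are Hermitian and positive semidefinite on $E$, and that for some constant $M$,*

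$$|v^HB(c)v'|^2\le M\,(v^HW(c)v)\,\|v'\|_2^2\tag{6}$$

*for all $c\in E$, all $v$, and all $v'\in\ker W'(c)$. Then there is a polynomial matrix $B_1$ with linear $(1,1)$ entry such that, for all $c\in E$,*

$$v^HB_1(c)=0\ \text{ for }v\in\ker W(c),\qquad (B-B_1)(c)v'=0\ \text{ for }v'\in\ker W'(c).$$

*Proof.* Let $\ell$ bound the degrees of the three matrices, and let $\mu(x)=(x^\alpha)_{|\alpha|\le\ell}$. The function

$$\sum_{|\alpha|<\ell}\ \sum_{i=1}^d|y_{\alpha+\varepsilon_i}-x_iy_\alpha|^2,\tag{7}$$

where $\varepsilon_i$ is the $i$th unit multi-index, vanishes exactly when $y$ is a multiple of $\mu(x)$. It is a linear function of $c\otimes yy^H$, because $\sum_ix_i^2=1$.

Given $(v,v')$, form a vector $u$ by keeping the entries $v_1$ and $v_1'$ and replacing every other entry $\xi$ with the block $\xi\mu(x)$. The resulting elements $c\otimes uu^H$ generate a face $K'$ of some $K_m(E)$, exposed by a sum of functions (7).

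Every linear function on $K'$ is a Hermitian form in $(v,v')$ with polynomial coefficients. The coefficients that involve only $v_1$ and $v_1'$ are linear. Conversely, every such form of degree at most $\ell$ defines a linear function on $K'$.

The form with matrix $\operatorname{diag}(0,W')$ exposes the face $K''$ of $K'$ on which $W'(c)v'=0$. By (6), the first of the matrices

$$\begin{bmatrix}W&B\\B^H&MI\end{bmatrix},\qquad\begin{bmatrix}P&B_1\\B_1^H&P'\end{bmatrix}$$

defines a function that is nonnegative on $K''$. Let the second matrix represent a nonnegative extension to $K'$. Agreement on $K''$ gives $P=W$ on $E$, and $(B-B_1)v'=0$ for $v'\in\ker W'$. The second matrix is positive semidefinite on $E$, so $v^HB_1=0$ for $v\in\ker W$. □

**Lemma 3.2** *If two linear functions $w,w'$ are nonnegative on $E$ and have no common zero in $E$, then the spans of their zero sets in $E$ intersect only at the origin.*

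*Proof.* Take $W=w$, $W'=w'$, and any linear $B$. Condition (6) holds by compactness. So every linear function is the sum of one that vanishes on the first zero set and one that vanishes on the second. □

This proof uses only $K_2(E)$.

**Lemma 3.3** $\dim E\le1$.

*Proof.* Applying (7) with $\ell=1$ to every channel shows that the cones $K_m$ of the set $\{c\otimes c\otimes c\mid c\in E\}$ are faces of cones $K_{m'}(E)$. Therefore the proof of lemma 3.2 remains valid with cubic forms in place of linear functions.

Suppose $\dim E\ge2$. The projective Zariski closure of $E$ then has an irreducible component $\Gamma'$ of dimension at least two, such that $E$ contains an open piece of its smooth real locus. Choose a general real linear function $h$, and two general values $s\neq s'$ that it takes on this piece.

By Bertini's theorem, the sections of $\Gamma'$ by $h=s\tau$ and $h=s'\tau$ are irreducible. Their points in $E$ are therefore Zariski dense in them. Both sections contain a complex point $z\in\Gamma'\cap\{h=\tau=0\}$.

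Now take $w=\tau(h-s\tau)^2$ and $w'=\tau(h-s'\tau)^2$. Every cubic form is then a sum of two forms that vanish on the respective sections. So every cubic form vanishes at $z$, a contradiction. □

### 3.2. Complex zeros

Let $\Gamma$ be the Zariski closure of $E$ in the complex projective space of $V$. It consists of finitely many irreducible curves and isolated points, each invariant under conjugation. All its real points lie on the sphere, and we normalize them by $\tau=1$.

Denote the connected components of $\Gamma$ by $\Gamma_1,\dots,\Gamma_\kappa$. Let $V_i=\operatorname{span}(E\cap\Gamma_i)$, and let $\delta_i$ be the degree of the curve $\Gamma_i$, with $\delta_i=0$ for an isolated point. For an index set $F$, write $\Gamma_F=\bigcup_{i\in F}\Gamma_i$. Spans of complex points are taken over $\mathbf C$.

Let $\Sigma$ be the finite set that consists of the singular points of $\Gamma$, its points with $\tau=0$, and the points where an irreducible curve in $\Gamma$ meets a space $\operatorname{span}\Gamma_F$ that does not contain it.

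A *profile* on $\Gamma_i$ is a real linear function on $V_i$ that is positive at the real points of $\Gamma_i$, and whose $\delta_i$ zeros on $\Gamma_i$ are simple and outside $\Sigma$. A *half* of the profile is a set that contains exactly one zero from each conjugate pair.

Let $F$ be a proper subset of $\{1,\dots,\kappa\}$. Suppose a linear function $\gamma$ on $V$ vanishes on $\Gamma_F$ and restricts to a profile on every other component. We call $\gamma$ *admissible*. The union $Z$ of $\Gamma_F$ with one half of each of these profiles is an *admissible set*. By Bertini's theorem, a general real $\gamma$ near $\tau$ is admissible, with $F=\emptyset$.

**Lemma 3.4** *If $Z$ and $Z'$ are admissible sets, then*
$$\operatorname{span}Z\cap\operatorname{span}Z'=\operatorname{span}(Z\cap Z').$$

*Proof.* We work in the coordinate ring of $\Gamma\cap\{\tau=1\}$. Let $Z$ come from $\gamma$ and $F$. Let $q$ be a column vector of generators of its ideal $\mathcal I(Z)$, with $q_1=\gamma$.

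For $h\in\mathcal I(Z)$, the entries of $h\bar q$ vanish at all zeros of $\gamma$. Outside $\Gamma_F$ these zeros are simple, so $h\bar q/\gamma$ is a polynomial vector. (Such quotients are defined to be zero on $\Gamma_F$.) In particular,

$$W=\bar qq^T/\gamma$$

is a polynomial matrix. It is positive semidefinite on $E$, and $W_{11}=\gamma$.

Suppose a polynomial vector $y$ is orthogonal to $\ker W$ at every point of $E$. By Zariski density, $y=0$ on $\Gamma_F$, and $\gamma y=y_1\bar q$ on the other components. At a point $z\in Z\setminus\Gamma_F$ we have $\gamma(z)=0$, and $\bar q(z)\ne0$ because $\bar z\notin Z$. Hence

$$y_1\in\mathcal I(Z).\tag{8}$$

Define $\gamma'$ and $q'$ in the same way for $Z'$, and let $W'$ be the transpose of $\bar q'q'^T/\gamma'$.

Let $\beta$ be a linear function that vanishes on $Z\cap Z'$. On each component, $Z$ and $Z'$ are either both finite, or one contains the other. Thus $\beta=h+h'$ with $h\in\mathcal I(Z)$ and $h'\in\mathcal I(Z')$. Let $B$ be the sum of two matrices: one with first column $h\bar q/\gamma$, the other with first row $h'\bar q'^T/\gamma'$, and all remaining entries zero. Then $B_{11}=\beta$.

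The second matrix annihilates $\ker W'$. So for $v'\in\ker W'$,

$$|v^HBv'|^2=(|h|^2/\gamma)\,(v^HWv)\,|v_1'|^2$$

on the compact set $E\setminus\Gamma_F$, and the left-hand side is zero on $E\cap\Gamma_F$. This proves (6).

Apply lemma 3.1. Then apply (8) to the first column of $B_1$, and its analogue for $Z'$ to the first row of $B-B_1$. This writes $\beta$ as the sum of a *linear* element of $\mathcal I(Z)$ and a *linear* element of $\mathcal I(Z')$. Taking annihilators gives the result. □

**Lemma 3.5** *The zeros outside $\Gamma_F$ of an admissible function $\gamma$ are linearly independent modulo $\operatorname{span}\Gamma_F$.*

*Proof.* By the definition of $\Sigma$, none of these zeros lies in $\operatorname{span}\Gamma_F$. A minimal dependent set would therefore contain two distinct zeros. Choose halves that separate these two. Apply lemma 3.4 to this choice and the complementary choice, for which $Z\cap Z'=\Gamma_F$. The dependence splits into two shorter ones, contradicting minimality. □

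Take $F=\emptyset$. The kernel of $\gamma$ contains $\delta_i$ independent points of $\Gamma_i$, so $\dim V_i\ge\delta_i+1$.

Order the irreducible curves in $\Gamma_i$ so that each, after the first, meets the union of its predecessors. An irreducible curve of degree $\delta$ spans a vector space of dimension at most $\delta+1$, with equality only for a rational normal curve. It follows that $\dim V_i\le\delta_i+1$, so equality holds throughout. Every curve is therefore rational normal, and its span meets the span of its predecessors in exactly one projective point. We call this point a *node*. It is real because it is unique. These conclusions hold for every ordering of this kind.

Each curve has even degree $2e$, since $\tau$ has no real zeros. It has a real parameterization

$$t^{2e}c_0+\sum_{l<2e}t^lb_l,$$

where the $b_l$ are independent modulo the previous span. Here $c_0$ is the node, or, for the first curve, any real point chosen as a root. Comparing with (4), we obtain the following statement.

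(T) *Each $V_i$ can be identified with the span of the matrices $aa^T$ of a full tree, so that these matrices generate the rays through the real points of $\Gamma_i$. Any real point can serve as the root.*

Polynomial interpolation, one segment after another, then gives:

(I) *A set of points of such a tree is linearly independent if it contains no node and has at most $2e$ points on each curve of degree $2e$.*

In particular, the zeros of a profile span its kernel.

**Lemma 3.6** *Suppose $\Lambda\in V_i$ has rank at least two as a matrix in (T). Then there are two profiles on $\Gamma_i$, with halves $S$ and $S'$, such that $\Lambda\in\operatorname{span}(S\cup S')$.*

*Proof.* For all complex vectors $s$ outside a proper real algebraic set, $|s^Ta|^2$ is a profile and the zeros of $s^Ta$ form a half of it. The hypersurface $s^T\Lambda s'=0$ is irreducible and projects onto both factors. So a general point $(s,s')$ on it gives two profiles, with halves $S$ and $S'$.

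These halves are disjoint. Otherwise, for general $s$, the hyperplane $\{s'\mid s^T\Lambda s'=0\}$ would coincide with one of the finitely many hyperplanes $\{s'\mid s'^Ta(z)=0\}$, $z\in S$. Each of these contains $s$. We would get $s^T\Lambda s=0$ for general $s$, and hence $\Lambda=0$.

By (I), the $\delta_i$ points of $S\cup S'$ span the kernel of the linear function $X\mapsto s^TXs'$. This kernel contains $\Lambda$. □

### 3.3. Independence of the trees

**Lemma 3.7** $V=V_1\oplus\cdots\oplus V_\kappa$.

*Proof.* We use induction on $\kappa$, and assume $\kappa\ge2$. Define

$$R=\{(\Lambda_1,\dots,\Lambda_\kappa)\mid\Lambda_i\in V_i,\ \textstyle\sum_i\Lambda_i=0\}.$$

Suppose that $\rho=\dim R>0$.

*Step 1. If $Z,Z'$ are admissible, $\Lambda\in R$, and $\Lambda_i\in\operatorname{span}((Z\cup Z')\cap\Gamma_i)$ for every $i$, then $\Lambda=0$.*

Write $\Lambda_i=\lambda_i+\lambda_i'$, with the two terms spanned by $Z\cap\Gamma_i$ and $Z'\cap\Gamma_i$. By lemma 3.4, $\sum_i\lambda_i\in\operatorname{span}(Z\cap Z')$. After moving terms supported on $Z\cap Z'$ from $\lambda$ to $\lambda'$, we have $\sum_i\lambda_i=\sum_i\lambda_i'=0$.

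Let $F$ be the index set of $Z$. Lemma 3.5 gives $\lambda_i=0$ for $i\notin F$. The cones $K_m(E\cap\Gamma_F)$ are faces of the cones $K_m(E)$, so the induction hypothesis gives $\lambda_i=0$ for $i\in F$. The same argument applies to $\lambda'$.

*Step 2. The index sets of admissible functions do not depend on the profiles.*

Let $g=(g_1,\dots,g_\kappa)$ be a tuple of profiles. The functions $\theta_ig_i$ are the restrictions of a linear function on $V$ exactly when

$$\sum_i\theta_ig_i(\Lambda_i)=0\quad\text{for all }\Lambda\in R.\tag{9}$$

Call a proper index set $F$ *removable for $g$* if (9) has a solution $\theta\ge0$ with zero set $F$. In that case step 1, applied to complementary halves, shows that the columns of (9) outside $F$ have full rank $\rho$. By perturbing the solution, we see that every subset of $F$ is removable for $g$ and for all nearby tuples.

The set of $g$ for which $F$ is removable is therefore open. It is also closed among tuples of profiles. Indeed, a limit of normalized solutions shows that some $F'\supseteq F$ is removable for the limiting tuple, and then so is $F$.

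The set of all tuples of profiles is connected. It is obtained from an open convex set by excluding multiple nonreal zeros and zeros at finitely many nonreal points, and by (T) these conditions have real codimension at least two. Removability is therefore independent of $g$. The empty set is removable.

*Step 3. Call $i$ thin if $\Lambda_i$ has rank at most one for every $\Lambda\in R$. If $i$ is thin, then $\{i\}$ is removable.*

A linear space of real symmetric matrices of rank at most one has dimension at most one. By the last observation in §2.2, all $\Lambda_i$ are multiples of one real point $c_0=(1,x_0)$ of $\Gamma_i$.

The function $1-x_0^Tx$ vanishes at $c_0$ and is positive at every other real point of $\Gamma$. If we replace its restriction to $V_i$ with zero, it still annihilates $R$. So there is a linear function that vanishes on $\Gamma_i$ and is positive at the real points of the other components.

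No point $z$ of another component lies in $\operatorname{span}\Gamma_i$. Such a point would give an element of the complexification of $R$ with $i$th entry $z$, which is not a multiple of $c_0$. The linear functions that vanish on $\Gamma_i$ thus have no common zero elsewhere on $\Gamma$. By Bertini's theorem, a small general perturbation among these functions is admissible.

*Step 4. There are removable sets $F,F'$ whose union contains all thin indices.*

Fix $g$. The nonnegative solutions of (9) form a pointed polyhedral cone of dimension $\kappa-\rho$ that contains a positive vector. Its dual cone is generated by the coordinate functions $\theta_i$. Let the polytope $P$ be a cross-section of the dual cone, so $\dim P=\kappa-\rho-1$. The removable sets are the index sets of the proper faces of $P$, including the empty face. By step 3, thin indices correspond to vertices that are proper faces.

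If $P$ is a point, there are no thin indices and we take $F=F'=\emptyset$. If $P$ is a simplex of positive dimension, we take a vertex and the opposite facet.

Otherwise some facet misses at least two vertices. It then misses an edge: an affine function that vanishes on the facet and is positive on the rest of $P$ is either maximized on an edge, or increases along an edge from one of these vertices.

The index sets of this facet and this edge contain at least $\kappa-\rho+1$ indices in total, so fewer than $\rho$ indices remain. Some nonzero $\Lambda\in R$ therefore satisfies $g_i(\Lambda_i)=0$ for all remaining $i$. This contradicts step 1, applied to the facet and the edge with complementary halves.

*Step 5.* Choose a general $\Lambda\in R$. It is nonzero, and $\Lambda_i$ has rank at least two for all $i\notin F\cup F'$. For these indices choose two profiles and halves by lemma 3.6. For the other indices choose them arbitrarily. By step 2, they define admissible sets $Z\supseteq\Gamma_F$ and $Z'\supseteq\Gamma_{F'}$. Step 1 gives $\Lambda=0$, a contradiction. □

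### 3.4. Gaps and roots

It remains to determine which real points of $\Gamma$ belong to $E$. The real points of an irreducible curve in $\Gamma$ form a circle, and $E$ contains an arc of it. A *gap* of the circle is a connected component of the complement of $E$ in the circle. A point of the circle is *free* for that circle if it is an endpoint of every gap.

**Lemma 3.8**

*(i) Any two gaps of a circle have a common endpoint.*

*(ii) Every node belongs to $E$.*

*(iii) Let the shortest chain of circles between two distinct circles in $\Gamma_i$ leave the first at the node $p$ and enter the last at the node $p'$. Then $p$ is free for the first circle, or $p'$ is free for the last.*

*Proof.* In the coordinates (T), the vectors of a chain of circles span a subspace that contains no other vectors of the forest. The squared distance to this subspace is linear in $aa^T$. So the part of $E$ on a chain defines faces of the cones $K_m(E)$, and lemma 3.2 applies to it.

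If the circles of the chain have degrees $2e_l$, its span has dimension $1+2\sum_le_l$. A linear function on this span is a tuple of binary forms of degrees $2e_l$ that agree at the nodes.

On a circle of degree $2e$ we use two types of forms that are nonnegative on $E$.

- A *square* has $e$ distinct double zeros in $E$.
- A *gap form* is the product of a square with $e-1$ double zeros in $E$ and a quadratic form that is negative exactly on one gap. It has $e+1$ zeros in $E$.

We choose all double zeros distinct from each other, from the nodes, and from the endpoints of gaps. If one of the three assertions fails, we construct $w$ and $w'$ as follows.

For (i), take the gap forms of two gaps without a common endpoint.

For (ii), take two circles through a node outside $E$. Let $w$ consist of gap forms for the two gaps that contain the node, and let $w'$ consist of squares.

For (iii), choose a gap of the first circle that does not have $p$ as an endpoint. Let $w$ be its gap form on the first circle, and a square on all others. Define $w'$ in the same way, starting from the last circle. By (ii), all these forms are positive at the nodes of the chain.

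In each case the signs agree at the nodes, so positive scalings make the forms agree there. The zero sets of $w$ and $w'$ in $E$ are disjoint, and each is independent by (I). Together they contain $2+2\sum_le_l$ points, which exceeds the dimension. This contradicts lemma 3.2. □

*Proof that (c) implies (d).* Since $E$ contains an arc of every circle, (i) leaves three possibilities: no gap, one gap, or two gaps separated by a single point. So every circle has a free point.

In a curve $\Gamma_i$, choose any point of $E$ as a root. Call a circle *bad* if the chain from the root enters it at a point that is not free. (A circle through the root is entered at the root.) If there are bad circles, choose one farthest from the root, and move the root to a free point of it.

The chosen circle is no longer bad. The circles beyond it were not bad, and they keep their entry points. All other circles are now reached through its old entry point. That point is not free, so by (iii) none of them is bad.

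Parameterize each circle as in (T), with its entry point at $t=\infty$. The rest of $E$ on the circle is then $\mathbf R$, a closed half-line, or a compact interval. By (ii), each circle is attached at a point of $E$. Together with lemma 3.7, this proves (d).

Finally, suppose that $E=\{aa^H\mid a\in\mathcal D\}$. We construct $T$ step by step. At a root $p$, choose $Tp$ so that $(Tp)(Tp)^H=L(pp^T)$. On a segment, the polynomial matrix $L(a(t)a(t)^T)$ has rank one and positive trace for all real $t$. It therefore factors as $y(t)y(t)^H$, with $y$ a vector polynomial of degree $e$. After a change of phase, the leading coefficient of $y$ is $Tp$. Its other coefficients define the new columns of $T$. □

## 4. EXAMPLES

In this section a dictionary is called *exact* if it satisfies the conditions of theorem 2.1.

### 4.1. Frequency priors

Consider (3) with $n\ge2$, where $\Omega$ is any nonempty closed subset of the circle. The dictionary is exact if and only if $\Omega$ is

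- the whole circle,
- an arc,
- the union of an arc and one point, or
- a set of at most $2n-1$ points.

Indeed, if $\Omega$ is infinite, $\Gamma$ is a single rational normal curve. If $\Omega$ is finite, (d) says that the matrices $aa^H$ are linearly independent.

For two disjoint frequency bands, the proof of lemma 3.8(i) uses only $K_2(E)$. So already with two channels, no system of LMIs in the block Toeplitz matrix $X$ describes the covariance cone.

### 4.2. Array geometry

Let $a(\omega)=n^{-1/2}(e^{j\omega d_1},\dots,e^{j\omega d_n})$, with $n\ge2$ distinct real sensor positions and $\omega$ in a compact interval of positive length. The dictionary is exact if and only if the differences $d_k-d_l$ form a full progression $\{0,\pm\Delta,\dots,\pm e\Delta\}$.

To see this, note that two incommensurate differences give two algebraically independent entries of $aa^H$, so $\dim\Gamma\ge2$. Otherwise, let $\Delta$ be the greatest common divisor of the differences, and let $e\Delta$ be the aperture. Then $\Gamma$ is an irreducible curve of degree $2e$, and $\dim V$ is the number of distinct differences. The curve is rational normal exactly when this number is $2e+1$. Thus the familiar requirement of a difference coarray without holes is necessary as well as sufficient. The matrix $T$ selects the sensors from a uniform array.

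By lemma 3.3, no dictionary that contains a two-parameter family of distinct atoms (up to phase) is exact. This excludes two-dimensional frequencies and exponentials with variable damping.

### 4.3. Piecewise dictionaries

Join proper Vandermonde arcs, with spans that are independent apart from the shared atoms. A chain joined end to end is exact. So is a T-junction, in which one arc ends at an interior point of another. In both cases the LMIs follow from (5).

Two arcs that cross at interior points are not exact. Neither is an H-shape, in which one arc connects interior points of two others. Both violate lemma 3.8(iii). The second example shows that exactness is not a local condition, since each of its two T-junctions is exact by itself.

## 5. CONCLUSION

The segments of [1] are the only curves from which exact multichannel dictionaries can be built, and (4) describes all ways of joining them. In the language of [4], theorem 2.1 determines when the smallest operator system over a cone has a finite-dimensional realization, for all cones generated by compact subsets of a sphere.

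Three restrictions should be kept in mind. First, the theorem concerns descriptions in the variable $X$ alone. With auxiliary variables, for example one matrix per frequency band, more dictionaries can be represented. Second, it concerns all numbers of channels at once, and the list for a fixed small $m$ can be longer. Third, the spherical assumption is automatic for dictionaries but cannot be dropped for general cones. By the operator Jensen inequality, the closed cone over the epigraph of $1/t+1/(1-t)$ on $(0,1)$ satisfies the analogue of (a), although its extreme rays lie on a nodal cubic. General cones are not classified here.
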